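# Undecidability of Temporal Sequences of Topological Information about Solids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study qualitative temporal sequences of $\mathrm{RCC}_8$ relations between solids, that is, regions which move without splitting, merging, or opening holes. We first consider evolutions in $\mathbb R^d$ which preserve the homotopy type of each region. We show that, for every $d\ge1$, no universe of such evolutions makes temporal sequences complete: some algebraically closed scenario on two instants has no solution. This applies in particular to rigid bodies.

We then consider deformable solids in dimension $d\ge2$, for example compact polyhedra moved by isotopies, possibly required to be connected and of constant volume. In this context, satisfiability is undecidable, even with only basic relations and only two neighbouring instants. It is also undecidable for a fixed number of regions when the length of the sequence is unbounded.

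## 1 Introduction

Qualitative planning and simulation replace a motion by the sequence of spatial relations that it goes through. For the topological relations of $\mathrm{RCC}_8$, such a sequence is usually accepted when each snapshot is consistent and each pair of regions follows a transition graph. The formalism is *complete* if every accepted sequence of basic relations describes an actual motion.

Cohen-Solal [2] identified tractable fragments of two such formalisms: $\mathrm{TRCC}_8^n$, which describes regions at neighbouring instants, and $\mathrm{TRCC}_8^d$, which describes them on a partition of time. These results, like their recent counterpart for constant-size regions [3], apply to actual motions under the hypothesis of completeness. Both papers leave open which universes of evolving regions satisfy it. If it fails, one may still hope to restore it with a finer transition graph or a stronger propagation procedure.

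We answer these questions for solids, and we obtain three results.

1. For every $d\ge1$, both formalisms are incomplete, from two instants on, in every universe of evolutions in $\mathbb R^d$ that preserve homotopy type (Theorem 1).
2. For every $d\ge2$ and every universe of deformable solids in $\mathbb R^d$, satisfiability is undecidable for basic relations and two instants (Theorem 2). The unsatisfiable sequences are not even recursively enumerable, so no effective system of inference rules refutes exactly these sequences. All the tractable fragments of [2] are undecidable in these universes.
3. In the same universes, the problem remains undecidable for a fixed number of regions and sequences of arbitrary length (Theorem 3).

In a universe of deformable solids (Definition 3), evolutions preserve homotopy type, regions have finitely many cavities in a homological sense, and some simple polyhedral deformations are allowed. Compact polyhedral regions with the optimal-homeomorphism metric of Davis [5] are an example. For rigid bodies, we prove incompleteness only. We make no claim about universes in which regions may split or merge, such as all compact regions with the dual-Hausdorff distance.

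Section 2 recalls temporal sequences and defines solids. Section 3 proves incompleteness. Section 4 uses the same obstruction to encode finite quotients of groups.

## 2 Background

### 2.1 Related Work

The transition graphs of qualitative formalisms are the neighbourhood graphs of Freksa [7] and the dominance graphs of Galton [9]. Davis [5] determined the transitions of a single pair of regions under several metrics. Ragni and Wölfl [15] studied transitions between whole scenarios.

Known complexity bounds for bounded temporal descriptions lie within NP. This is the case for sequences over the point algebra [20], and for $\mathrm{RCC}_8$ combined with Allen's algebra, even with size persistence or continuity [10]. In the latter work, continuity is expressed through the neighbourhood graph. This is the *weak satisfiability* of [2], which our results do not affect.

For one instant, algebraic closure decides whether basic relations can be satisfied by polyhedral regions, and the answer does not depend on the dimension [17]. Undecidability is known for much richer languages, with temporal operators on regions [8], or with Boolean operations and connectedness [12]. Say and Akın [18] proved that exact qualitative simulation of differential equations is impossible. Our descriptions are only conjunctions of binary topological relations.

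We borrow two ideas. Building a map face by face and applying the Borsuk–Ulam theorem is a standard method of topological combinatorics [13]. Encoding a group by two commuting actions of a free group and a diagonal adapts the construction of Mihailova [14]. Our source of undecidability is the following theorem of Slobodskoi [19], in the form given by Bridson and Wilton [1, Theorem 2.1].

**Fact 1.** *There is a finitely presented group for which the set of words that are non-trivial in some finite quotient is recursively enumerable but not recursive.*

### 2.2 Topological Temporal Sequences

A *region* is a non-empty regular closed subset of $\mathbb R^d$. Two regions satisfy exactly one *basic relation* of $\mathrm{RCC}_8$ [16]:

- DC if they are disjoint, and EC if they meet but their interiors do not;
- PO if their interiors meet and neither contains the other;
- EQ if they are equal;
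- NTPP or TPP if the first is properly included in the second, according to whether or not it lies in its interior;
- the converses $\overline{\mathrm{NTPP}}$ and $\overline{\mathrm{TPP}}$.

A *relation* is a union of basic relations. We write $\mathrm{PP}=\mathrm{TPP}\cup\mathrm{NTPP}$.

An *evolution* is a function from a time interval to regions, and a *universe* is a set of evolutions. In [2], the universe consists of the continuous functions into a space of regions. We allow any set of evolutions. A *network* of length $m$ gives a sequence of $m$ relations for each pair of distinct variables. It is a *scenario* if all these relations are basic. A *solution* assigns to each variable an evolution of the universe, in accordance with one of two semantics.

- In $\mathrm{TRCC}_8^n$ [4, 2], the relations hold at the instants $0,\dots,m-1$. Between consecutive instants, the basic relation of each pair changes at most once.
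- In $\mathrm{TRCC}_8^d$ [2], $m=2l$ and the relations hold on the periods $\{0\},\ ]0,1[,\ \dots,\ \{l-1\},\ ]l-1,l[$. On each period, the basic relation of each pair is constant.

Two instants thus correspond to $m=2$ in the first case and to $m=4$ in the second.

The dominance operator $\uparrow$ commutes with converse and is given by the following table.

| $b$ | DC | EC | PO | TPP | NTPP | EQ |
|---|---|---|---|---|---|---|
| $\uparrow b$ | DC, EC | EC | EC, PO, TPP, $\overline{\mathrm{TPP}}$, EQ | TPP, EQ | NTPP, TPP, EQ | EQ |

A scenario is *algebraically closed* if each of its $m$ slices respects the composition table and its transitions respect $\uparrow$. For $\mathrm{TRCC}_8^n$, consecutive relations $b,b'$ must satisfy $b'\subseteq{\uparrow}b$ or $b\subseteq{\uparrow}b'$. For $\mathrm{TRCC}_8^d$, the relation $b$ of an interval and the relation $b'$ of an adjacent instant must satisfy $b'\subseteq{\uparrow}b$. The formalism is *complete* if every algebraically closed scenario has a solution.

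### 2.3 Semantics of Evolving Solids

The *tube* of an evolution $X$ over $[s,t]$ is the set $\{(u,\tau): \tau\in[s,t],\ u\in X(\tau)\}$.

**Definition 1.** An evolution $X$ *preserves homotopy type*, or is *steady*, if for all $s<t$ the inclusions of $X(s)\times\{s\}$ and $X(t)\times\{t\}$ in its tube over $[s,t]$ are weak homotopy equivalences.

An *isotopy* is an evolution $X(t)=h_t(X_0)$, where $X_0$ is a compact region, each $h_t:X_0\to\mathbb R^d$ is injective, and $h_t(u)$ is continuous in $(u,t)$. Its tubes are products, so it is steady. Rigid motions of compact regions are isotopies.

**Definition 2.** For $d\ge2$, an evolution is *elementary* if it is a continuously translated convex polytope, or if it has the form
$$X(t)=B\setminus\bigcup_{i=1}^r\operatorname{int}C_i(t).$$
Here $B$ is a fixed box. The *cavities* $C_i(t)$ are pairwise disjoint convex $d$-polytopes in $\operatorname{int}B$, vary continuously for the Hausdorff distance, and have constant total volume.

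The regions of an elementary evolution are connected, polyhedral, and of constant volume.

**Definition 3.** A universe in $\mathbb R^d$, $d\ge2$, is a *universe of deformable solids* if:

- all its evolutions are steady;
- the singular homology group $H_{d-1}(X(t);\mathbb Z)$ of each of its regions is finitely generated;
- it contains the elementary evolutions.

The *optimal-homeomorphism distance* [5] between two compact regions is the infimum of $\sup_u\|h(u)-u\|$ over the homeomorphisms $h$ taking one onto the other, truncated at $1$. It makes no difference below whether $h$ is required to be defined on all of $\mathbb R^d$.

**Proposition 1.** *Let $d\ge2$. Consider the compact regions of $\mathbb R^d$ that are polyhedral, or those that are semialgebraic, or those that are manifolds with boundary. In each case, the isotopies of these regions form a universe of deformable solids. So do their continuous evolutions for the optimal-homeomorphism distance. This remains true if connectedness or constant volume is required.*

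*Proof.* These regions are compact absolute neighbourhood retracts (ANRs), so their homology is finitely generated. Isotopies are steady.

Suppose that $X$ is continuous for the optimal-homeomorphism distance. Its tube over $[s,t]$ is compact. The projection onto $[s,t]$ is *completely regular*: each fibre is mapped onto all sufficiently near fibres by homeomorphisms that move points arbitrarily little. By Ferry's theorem [6], a completely regular map from a compact metric space onto a compact interval, with ANR fibres, is a Hurewicz fibration. Hence $X$ is steady.

It remains to show that elementary evolutions come from isotopies of $\mathbb R^d$ that are continuous for uniform convergence. This is clear for translations. In the other case, fix $t_0$ and points $c_i\in\operatorname{int}C_i(t_0)$. Dilate the cavities slightly about these points, keeping them disjoint and inside $B$. For $t$ near $t_0$, map each ray from $c_i$ to itself piecewise linearly, sending its point on $\partial C_i(t_0)$ to its point on $\partial C_i(t)$, and fixing everything outside the dilated cavities. These homeomorphisms depend continuously on $t$. We compose them along a subdivision of time. ∎

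## 3 Study of Completeness

We first introduce a notation for networks on two instants. We then construct a network whose steady solutions contain the image of a cube.

**Definition 4.** A *diagram* consists of the following data.

- A finite partially ordered set of *positions*, with a strictly increasing integer *rank*.
- A set of *variables*. Each is a pair $x=(x^0,x^1)$ of positions of equal rank. For every position $\pi$, the pair $(\pi,\pi)$ is a variable, called an *anchor* and also denoted $\pi$. The other variables are *moves*.
- Some *separation constraints*, each requiring DC or EC between two anchors at instant $0$.

We write $x<y$ if $x^0<y^0$ and $x^1<y^1$. A *model* is a family of evolutions $X_x$ on $[0,1]$ that satisfies the separation constraints and
$$X_x(k)=X_{x^k}(k)\quad(k=0,1),\qquad\qquad X_x(t)\subsetneq X_y(t)\quad(x<y,\ 0\le t\le1).$$

Anchors need not be stationary in a model. A pair of evolutions is *simple* if it satisfies one basic relation $b$ throughout $[0,1[$ or throughout $]0,1]$, and a relation of $\uparrow b$ at the remaining end. A model is simple if all its pairs are.

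The *network of a diagram* contains the separation constraints. It also requires EQ at instant $k$ when $x^k=y^k$, and PP at instants $0$ and $1$ when $x<y$. For $\mathrm{TRCC}_8^d$, it requires PP on $]0,1[$ as well when $x<y$. All other relations are universal. This defines a network for every $m\ge2$ in $\mathrm{TRCC}_8^n$ and every even $m\ge4$ in $\mathrm{TRCC}_8^d$.

*Remark 1.* Every solution of this network restricts to a model. Indeed, in $\mathrm{TRCC}_8^n$, a relation that holds at two consecutive instants holds between them. Conversely, a simple model, kept stationary after time $1$, satisfies the network, and the scenario that it defines is algebraically closed.

**Definition 5.** Let $n\ge2$, $L=2n+3$ and $Q=[-L,L]^n$. The positions of the *cube diagram of dimension $n$* are the closed faces of the subdivision of $Q$ into unit cubes, ordered by inclusion and ranked by dimension. There is a move $(\sigma,\sigma+e_i)$ whenever $\sigma+[0,e_i]$ is a face, where $e_1,\dots,e_n$ is the standard basis. Two anchors are required to be DC when the $\ell_\infty$-distance between their faces exceeds $2n$.

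**Lemma 1.** *For every steady model in $\mathbb R^d$ of the cube diagram of dimension $n$, there is a continuous map $f:Q\to\mathbb R^d$ with $f(\sigma)\subseteq X_\sigma(0)$ for every face $\sigma$. In particular, $f(u)\ne f(v)$ whenever $\|u-v\|_\infty\ge L$.*

*Proof.* Let $\Gamma$ be a subcomplex of $Q$. Suppose that steady evolutions $E_\sigma$ are indexed by its faces, with $E_\sigma(t)\subseteq E_\tau(t)$ for $\sigma\subseteq\tau$. Say that a continuous map $\Gamma\to\mathbb R^d\times[0,1]$ is *carried* by them if it sends each $\sigma$ into the tube of $E_\sigma$.

For $k\in\{0,1\}$, a carried map is homotopic, through carried maps, to a map into $\mathbb R^d\times\{k\}$. We construct the homotopy by induction on the faces. For a face $\sigma$, it is already defined on the disc $(\sigma\times\{0\})\cup(\partial\sigma\times[0,1])$. This disc is sent into the tube of $E_\sigma$, and its boundary into $E_\sigma(k)\times\{k\}$. By steadiness, the disc can be deformed into this slice, within the tube and with its boundary fixed [11, Section 4.1]. This extends the homotopy over $\sigma\times[0,1]$. We call this operation *sliding to instant $k$*.

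We now construct a map $g$ carried by the anchors on $Q_i=[-L,L]^i\times\{-L\}^{n-i}$, by induction on $i$. The complex $Q_0$ is a vertex, which we send to any point of its tube. We pass from $Q_{i-1}$ to $Q_i$ one layer at a time.

Suppose that $g$ is defined up to the layer $\Gamma=Q_{i-1}+je_i$, with $0\le j<2L$. Slide $g|_\Gamma$ to instant $0$ using the anchors. The resulting map is also carried by the moves $(\sigma,\sigma+e_i)$, which are nested in the same way as the faces of $\Gamma$. Slide it to instant $1$ using these moves. It then sends $\sigma$ into the tube of the anchor $\sigma+e_i$.

Let $(g_s)_{0\le s\le1}$ be the concatenation of the two homotopies, and put $g(u+se_i)=g_s(u)$ for $u\in\Gamma$. The anchor $\sigma$ and the move $(\sigma,\sigma+e_i)$ are both smaller than the anchor $\sigma+[0,e_i]$. The extended map is therefore carried by the anchors.

Once $g$ is defined on $Q$, sliding it to instant $0$ gives $f$. If $\|u-v\|_\infty\ge L$, faces containing $u$ and $v$ are at distance at least $L-2>2n$, so their regions at instant $0$ are disjoint. ∎

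We next realize the cube diagram in $\mathbb R^n$. We thicken the faces by a polytope chosen so that no pair changes relation twice. Put $e_0=0$ and
$$Z=\sum_{0\le i<j\le n}[\,e_j-e_i,\ e_i-e_j\,]\ \subseteq\ [-n,n]^n .$$
A *grid evolution* is $t\mapsto\sigma+te_i+Z$, for $0\le t\le1$. Here $\sigma$ is a face of the integer grid, and either $i=0$ or $e_i$ is not a direction of $\sigma$.

**Lemma 2.** *Two grid evolutions form a simple pair, and never satisfy NTPP or its converse.*

*Proof.* Let $X(t)=\sigma+te_i+Z$ and $Y(t)=\tau+te_j+Z$, with $\dim\sigma\le\dim\tau$. Put $v=e_i-e_j$ and $P=\tau-\sigma+2Z$. The regions meet exactly when $tv\in P$. Their interiors meet exactly when $tv\in\operatorname{int}P$.

The polytope $P$ has integer vertices and is a sum of segments parallel to vectors $e_p-e_q$. Each facet is spanned by $n-1$ independent such vectors, which form a forest with two components on $\{0,\dots,n\}$. Its hyperplane therefore has an equation $\sum_{p\in S}u_p=c$, where $S$ is the component not containing $0$ and $c$ is an integer. The left side takes the value $0$ or $\pm1$ on $v$. Hence the points $tv$, $0<t<1$, are all outside $P$, all on $\partial P$, or all in $\operatorname{int}P$.

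In each case, at least one of the endpoints $0,v$ has the same status, and an endpoint with a different status lies on $\partial P$. In the first case this follows from convexity, and in the second from closedness. In the third case, with $v\neq0$, $P$ has $[-2v,2v]$ as a summand. Every chord of $P$ parallel to $v$ thus has length at least $4\|v\|$, so $0$ and $v$ cannot both lie on $\partial P$.

We turn to inclusions. By comparison of support functions, $X(t)\subseteq Y(t)$ if and only if $\sigma+te_i\subseteq\tau+te_j$. The same holds for inclusion in the interior. Inclusion in the interior would force $\tau$ to be an $n$-cube, and hence $j=0$. It is impossible, because in some coordinate $\sigma+te_i$ has integer endpoints. An inclusion is therefore EQ if $\dim\sigma=\dim\tau$, and TPP otherwise. The reverse inclusion occurs only as EQ.

The inclusion is a conjunction of inequalities $c+\delta t\ge0$, with $c\in\mathbb Z$ and $\delta\in\{0,\pm1\}$. The set of times at which it holds is thus $\varnothing$, $\{0\}$, $\{1\}$ or $[0,1]$. If this set is empty, the relations are DC, EC or PO, and the first part shows that the pair is simple. Otherwise $t_0v\in\tau-\sigma$ for some $t_0$, so $tv\in\tau-\sigma+Z\subseteq\operatorname{int}P$ for all $t$. The relation is then PO whenever the inclusion fails, and the pair is again simple. ∎

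**Theorem 1.** *Let $d\ge1$. Consider $\mathrm{TRCC}_8^n$ with $m\ge2$, or $\mathrm{TRCC}_8^d$ with $m\ge4$. There is an algebraically closed scenario which is satisfied by translated convex polytopes in $\mathbb R^{d+1}$, but by no steady evolutions in $\mathbb R^d$. Consequently, the formalism is incomplete in every universe of steady evolutions in $\mathbb R^d$.*

*Proof.* Take the cube diagram of dimension $n=d+1$. Assign $\sigma+Z$ to the anchor $\sigma$, and $\sigma+te_i+Z$ to the move $(\sigma,\sigma+e_i)$. This is a model in $\mathbb R^n$, and it is simple by Lemma 2. By Remark 1, it defines an algebraically closed scenario that refines the network of the diagram.

By Lemma 1, a steady solution in $\mathbb R^d$ would give a continuous map $f:\partial Q\to\mathbb R^d$ with $f(u)\ne f(-u)$ for all $u$. Since $\partial Q$ is a centrally symmetric $d$-sphere, this contradicts the Borsuk–Ulam theorem. ∎

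## 4 Topological Sequences of Deformable Solids

We now fix $d\ge2$ and take $n=d$. In this dimension the cube diagram is satisfiable, but it forces a sphere to enclose a point. We use this sphere to mark a cavity of a solid, and we let a group permute the cavities.

### 4.1 Formalization

A *triangular presentation* consists of a finite alphabet $\Sigma$, a letter $\epsilon\in\Sigma$, and a set $\Theta\subseteq\Sigma^3$ that contains $(\epsilon,a,a)$ and $(a,\epsilon,a)$ for all $a\in\Sigma$. It defines the group
$$G=\langle\,\Sigma\mid ab=c\ \text{ for }(a,b,c)\in\Theta\,\rangle .$$
Any finite presentation can be effectively put in this form, with a given word represented by a letter $w\ne\epsilon$. It suffices to add letters for inverses and for prefixes of words.

**Definition 6.** Let $J=L+2d+1$. The diagram $\Delta(\Sigma,\Theta,w)$ extends the cube diagram of dimension $d$ as follows. The indices range over $k\in\{1,2\}$, letters $a,b,g$, triples $\theta\in\Theta$, and $0\le j\le J$. The new positions are:

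| Rank | Positions |
|---|---|
| $d+1$ | $V_k,\ R_b,\ V_k^g,\ A_j$ |
| $d+2$ | $T_b,\ T_b^g$ |
| $d+3$ | $D_{k,a},\ D_\theta,\ D^g,\ Y_j$ |

The order is generated by that of the cube and by:

- **(O1)** $V_k<T_b$, $\ R_b<T_b$, $\ V_k<D_{k,a}$, and $T_b<D_\theta$ when $b$ is the middle letter of $\theta$;
- **(O2)** $V_k^g<T_b^g$ and $V_1^g<D^g$;
- **(O3)** $A_j<Y_j$ and $A_j<D_{1,w}$;
- **(O4)** $\sigma<A_0$ for every face $\sigma\subseteq\partial Q$, and $\sigma<D_{1,w}$ for every face $\sigma$.

The new moves are:

- **(M1)** $(V_k,R_b)$, and $(D_\theta,D_{1,a})$, $(D_\theta,D_{2,c})$ for $\theta=(a,b,c)$;
- **(M2)** the *outward* moves $(V_k,V_k^g)$, $(T_b,T_b^g)$, $(D_{1,\epsilon},D^g)$, and the *return* moves $(V_k^g,V_k)$, $(T_b^g,T_b)$, $(D^g,D_{1,g})$;
- **(M3)** $(A_j,A_{j+1})$ and $(Y_j,Y_{j+1})$, where $A_{J+1}$ stands for $V_1$ and $Y_{J+1}$ for $D_{1,\epsilon}$.

There is one new separation constraint: the central vertex $\{0\}$ is EC to $Y_0$.

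Informally, if $G$ acts on a finite set $\Omega$, the cavities of $V_1$ and $V_2$ are indexed by $\Omega\times\Omega$. The position $D_{k,a}$ selects the graph of $a$. The moves (M1) permute the second index and the moves (M2) permute the first. The moves (M3) bring one cavity to the cube, which certifies that the graph of $w$ differs from the diagonal.

### 4.2 From Solutions to Finite Quotients

**Lemma 3.** *Suppose that $\Delta(\Sigma,\Theta,w)$ has a steady model in $\mathbb R^d$ in which $H_{d-1}(X_{V_1}(0);\mathbb Z)$ is finitely generated. Then $w$ is non-trivial in a finite quotient of $G$.*

*Proof.* Let $H(\pi)$ be the $(d-1)$-th homology group of the tube of the anchor $\pi$. For $\pi<\pi'$, inclusion induces a map $H(\pi)\to H(\pi')$. We denote all these maps by $\iota$. By steadiness, each variable $x$ defines an isomorphism
$$h_x:\ H(x^0)\cong H_{d-1}(X_x(0))\cong H_{d-1}(X_x(1))\cong H(x^1),$$
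where the middle step goes through the tube of $x$. It is the identity when $x$ is an anchor. All these maps are induced by inclusions or are inverses of such maps, so
$$h_y\circ\iota=\iota\circ h_x\qquad\text{whenever }x<y.\tag{1}$$
Let $K_{k,a}$ be the kernel of $H(V_k)\to H(D_{k,a})$. Put $K=K_{1,\epsilon}$ and $K'=K_{2,\epsilon}$.

*Step 1: there is an element $\xi\in K_{1,w}\setminus K$.* Let $f$ be given by Lemma 1. For $0\le s\le1$, the map $u\mapsto f(u)-f(-su)$ does not vanish on $\partial Q$. For $s=1$ it is odd, so it has odd degree by Borsuk's theorem [11, Proposition 2B.6]. Taking $s=0$, we see that $f|_{\partial Q}$ has non-zero winding number around $f(0)$, and hence around all nearby points.

Since $X_{\{0\}}(0)$ is regular closed, one such point $z$ lies in its interior. The constraint EC gives $z\notin X_{Y_0}(0)$. By (O4), $f|_{\partial Q}$ defines a class $\xi_0\in H(A_0)$. Its image in $H(Y_0)$ is non-zero, since it is non-zero in $\mathbb R^d\setminus\{z\}$. Its image in $H(D_{1,w})$ is zero, since $f(Q)\subseteq X_{D_{1,w}}(0)$.

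Put $\xi_{j+1}=h_{(A_j,A_{j+1})}(\xi_j)$. The move $(A_j,A_{j+1})$ is smaller than $(Y_j,Y_{j+1})$ and than the anchor $D_{1,w}$. By (1), each $\xi_j$ has non-zero image in $H(Y_j)$ and zero image in $H(D_{1,w})$. We take $\xi=\xi_{J+1}$.

*Step 2: an action of the free group.* For $\pi\in\{V_1,V_2\}\cup\{T_b:b\in\Sigma\}$, let the letter $g$ act on $H(\pi)$ by $h_{(\pi^g,\pi)}\circ h_{(\pi,\pi^g)}$. This defines an action of the free group $F$ on $\Sigma$ by automorphisms. By (1), the maps $H(V_k)\to H(T_b)$ are equivariant. Applying (1) to $(V_1,V_1^g)<(D_{1,\epsilon},D^g)$ and to $(V_1^g,V_1)<(D^g,D_{1,g})$ gives
$$gK=K_{1,g}\qquad(g\in\Sigma).\tag{2}$$

*Step 3: partial bijections that commute with the action.* For subgroups $N_1\subseteq H(V_1)$ and $N_2\subseteq H(V_2)$, write $N_1\to_bN_2$ if they are the preimages of a common subgroup $M\subseteq H(T_b)$. This relation is invariant under $F$.

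Since $(V_k,R_b)<T_b$, equation (1) shows that $H(V_1)$ and $H(V_2)$ have the same image $I$ in $H(T_b)$, namely that of $H(R_b)$. Each of $N_1$ and $N_2$ determines $M\cap I$, and is determined by it. Thus $\to_b$ is a partial bijection.

Let $\theta=(a,b,c)\in\Theta$. We have $V_1<(D_\theta,D_{1,a})$ and $V_2<(D_\theta,D_{2,c})$. By (1), the maps from $H(V_1)$ and $H(V_2)$ to $H(D_\theta)$ have kernels $K_{1,a}$ and $K_{2,c}$. Taking for $M$ the kernel of $H(T_b)\to H(D_\theta)$, and using (2), we obtain
$$aK\to_bK_{2,c}\qquad\text{for }(a,b,c)\in\Theta.\tag{3}$$

*Step 4: the relations of $G$.* By (2), $\epsilon K=K$. The triple $(\epsilon,\epsilon,\epsilon)$ gives $K\to_\epsilon K'$, hence $aK\to_\epsilon aK'$. Comparison with the triple $(a,\epsilon,a)$ gives $K_{2,a}=aK'$. In particular, $\epsilon K'=K'$. The triple $(\epsilon,b,b)$ now gives $K\to_bbK'$, and therefore
$$vK\to_b vbK'\qquad(v\in F,\ b\in\Sigma).\tag{4}$$

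An invariant partial bijection preserves stabilizers. So $\operatorname{Stab}(K)=b\operatorname{Stab}(K')b^{-1}$ for every letter $b$, and $\operatorname{Stab}(K)=\operatorname{Stab}(K')$. This subgroup is thus normal in $F$. For $(a,b,c)\in\Theta$, (3) and (4) give $abK'=cK'$, so it contains $c^{-1}ab$. It follows that $F$ acts on the orbit of $K$ through $G$.

*Step 5: a finite orbit.* Write $H=H(V_1)$. The abelian group $H/K$ is finitely generated and $\xi\notin K$, so $\xi\notin K+qH$ for some integer $q\ge1$. As $H/qH$ is finite, the subgroups $vK+qH$, $v\in F$, form a finite set. By Step 4, $G$ acts on this set. By (2), $\xi\in wK$, so $w$ moves $K+qH$. ∎

### 4.3 From Finite Quotients to Solutions

**Lemma 4.** *If $w$ is non-trivial in a finite quotient of $G$, then $\Delta(\Sigma,\Theta,w)$ has a simple model in $\mathbb R^d$ made of elementary evolutions.*

*Proof.* Choose a right action of $G$ on $\Omega=\{1,\dots,p\}$ with $1\cdot w\ne1$. The variables of the cube receive the grid evolutions used in Theorem 1. They stay in the half-space $u_1\le L+d$. We call the other variables *hollow*. Each will be the same large box $B$ with its own cavities.

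*Step 1: main cavities of the positions.* We identify $(i,j)$ with $ie_1+je_2$. For $i\in\Omega$, define two *sites*
$$s_i=(J+d+(2p+2)i,\ 0),\qquad s_i'=(J+d,\ (2p+2)i).$$
The following table gives, for each $i\in\Omega$, a *pattern* of points or segments in $[0,p]^2$.

| Position | $i$-th pattern |
|---|---|
| $V_1$ | the segments $\{j\}\times[0,p]$, $j\in\Omega$ |
| $V_2$ | the segments $[0,p]\times\{j\}$, $j\in\Omega$ |
| $R_b$ and $T_b$ | the points $(j,\ j\cdot b)$, $j\in\Omega$ |
| $D_{1,a}$ | the point $(i\cdot a,\ 0)$ |
| $D_{2,c}$ | the point $(0,\ i\cdot c)$ |
| $D_{(a,b,c)}$ | the point $(i\cdot a,\ i\cdot c)$ |

Translate the $i$-th pattern by $s_i$, and add $[-\frac14,\frac14]^d$ to each of its points and segments. The resulting disjoint boxes are the *main cavities* of the position. For $V_k^g$, $T_b^g$ and $D^g$, use the patterns of $V_k$, $T_b$ and $D_{1,\epsilon}$ at the sites $s_i'$.

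The positions $A_j$ and $Y_j$ have the main cavities of $V_1$ and $D_{1,\epsilon}$ respectively, with one exception. The cavity containing $s_1+(1,0)$ is replaced by $je_1+Z$.

For every inequality $\pi<\pi'$ of (O1)–(O3), each main cavity of $\pi'$ lies in one of $\pi$. For $T_b<D_{(a,b,c)}$, this is because $i\cdot c=(i\cdot a)\cdot b$. For $A_j<D_{1,w}$, it is because $1\cdot w\ne1$. The other cases are immediate from the table.

*Step 2: main cavities of the variables.* The main cavities of anchors are stationary. For a move, we match each initial cavity $C$ with a final cavity $C'$, and use the Minkowski combination $(1-t)C+tC'$.

- For $(V_k,R_b)$, each segment contracts to the unique point of $R_b$ on it. For the other moves of (M1), the point at each site slides along its segment of $V_1$ or of $V_2$, respectively.
- For (M2), an outward move translates the pattern at $s_i$ to $s_i'$. A return move with letter $g$ translates the pattern at $s'_{i\cdot g}$ to $s_i$. This turns $D^g$ into $D_{1,g}$, as required.
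- For (M3), only the exceptional cavity changes.

The cavities of each variable remain disjoint. For (M1), they stay in distinct cavities of $V_k$. For (M2), the translation vectors of two patterns differ in some coordinate by at least $\max(t,1-t)(2p+2)\ge p+1$, whereas a thickened pattern has width at most $p+\frac12$. For (M3), let $\alpha$ be the first coordinate of $s_1$. The exceptional cavity stays in $u_1\le\alpha+\frac54$, and the others lie in $u_1\ge\alpha+\frac74$.

By inspection of Definition 6, and since $w\ne\epsilon$, the inequalities $x<y$ between hollow variables that involve a move are the following:

1. $V_1<(D_\theta,D_{1,a})$ and $V_2<(D_\theta,D_{2,c})$;
2. $(V_k,R_b)<y$, where $y$ is $T_b$ or an anchor above $T_b$;
3. inequalities between two outward moves, or two return moves, with the same letter $g$;
4. $(A_j,A_{j+1})<(Y_j,Y_{j+1})$ and $(A_j,A_{j+1})<D_{1,w}$.

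In each case, every main cavity of $y$ lies in a main cavity of $x$ at all times. In cases 1 and 2, each point stays on its segment. In case 3, both variables undergo the same translations. In case 4, the exceptional cavities are nested at both ends, hence throughout, and the cavities of $D_{1,w}$ lie in stationary ones.

*Step 3: keys and ballast.* We add cavities that exclude unintended inclusions and make volumes constant. Each is a box with a fixed unit base and a variable height. Each lies in its own reserved place in $u_1>L+d$, away from all other cavities, and this place is the same for all variables.

For each hollow variable $z$, there is a *key* $z$. In the variable $x$, it has height $(1-t)\lambda_0+t\lambda_1$ at time $t$, where $\lambda_k=1$ if $z^k\le x^k$, and $\lambda_k=2$ otherwise.

Let $\mu$ exceed the total volume of the main cavities and keys of every variable at every time. The last cavity is the *ballast*. Its height is chosen so that the total volume of the cavities is $6\mu$, $4\mu$ or $2\mu$, according to whether the rank is $d+1$, $d+2$ or $d+3$. This height is positive and continuous, and it is always smaller for a variable of higher rank.

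Choose $B$ so that its interior contains $Q+Z$ and all the cavities. We obtain elementary evolutions. At instant $k\in\{0,1\}$, the region $X_x(k)$ depends only on $x^k$. If $x<y$ are hollow, the keys of $y$ are no higher than those of $x$, so $X_x(t)\subsetneq X_y(t)$ for all $t$.

Suppose now that $x<y$, where $x$ is a variable of the cube and $y$ is hollow. Then $y$ is one of the anchors $D_{1,w}$, $A_0$, $Y_0$. The first has no cavity meeting $u_1\le L+d$. For the other two, the only such cavity is $Z$, and $x^0\subseteq\partial Q$. The face of $x$ then stays at distance at least $L-1>2d$ from the origin, so $X_x(t)$ misses $Z$. Hence $X_x(t)\subsetneq X_y(t)$ in all cases. Finally, $X_{\{0\}}(0)=Z$ is EC to $X_{Y_0}(0)$. We have therefore constructed a model.

*Step 4: the model is simple.* Pairs of variables of the cube are covered by Lemma 2.

Let $x\ne y$ be hollow. Their regions share $\partial B$ and overlap near it. If $x<y$, their relation is constantly TPP, and symmetrically if $y<x$. Suppose that neither holds. Ranks are the same at both ends of a variable, so $x^k$ and $y^k$ are incomparable for at least one $k\in\{0,1\}$. The key $x$ always has height $1$ in $x$, and it has height greater than $1$ in $y$ whenever $t\ne1-k$. Thus $X_x(t)\nsubseteq X_y(t)$ at these times. The key $y$ excludes the reverse inclusion. The relation is therefore PO for $t\ne1-k$. At $t=1-k$, it is PO, TPP, $\overline{\mathrm{TPP}}$ or EQ. The pair is simple.

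Finally, let $x$ be a variable of the cube and let $y$ be hollow. If no cavity of $y$ ever meets $u_1\le L+d$, the relation is constantly NTPP. Otherwise exactly one cavity $C(t)$ does. Since $J-d>L+d$, it is a grid evolution, of the form $je_1+Z$ or $(j+t)e_1+Z$. The relation with $C(t)$ determines the relation with $X_y(t)$:

| $X_x(t)$ and $C(t)$ | DC | EC | PO | TPP | $\overline{\mathrm{TPP}}$ | EQ |
|---|---|---|---|---|---|---|
| $X_x(t)$ and $X_y(t)$ | NTPP | TPP | PO | EC | PO | EC |

This correspondence respects $\uparrow$. By Lemma 2, the pair is simple. ∎

### 4.4 Undecidability Results

**Theorem 2.** *Let $d\ge2$, and fix a universe of deformable solids in $\mathbb R^d$. Consider $\mathrm{TRCC}_8^n$ with any fixed $m\ge2$, or $\mathrm{TRCC}_8^d$ with any fixed $m\ge4$. Neither of the following sets is recursively enumerable:*

1. *the unsatisfiable networks whose relations are among DC, EC, EQ, PP, $\overline{\mathrm{PP}}$ and the universal relation;*
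2. *the unsatisfiable algebraically closed scenarios.*

*In particular, the satisfiability of scenarios is undecidable.*

*Proof.* Given a word of the group of Fact 1, compute a triangular presentation in which it is represented by a letter $w\neq\epsilon$. Let $N$ be the network of $\Delta(\Sigma,\Theta,w)$. By Remark 1 and Lemmas 3 and 4, $N$ is satisfiable if and only if the word is non-trivial in some finite quotient. By Fact 1, the words that are trivial in all finite quotients are not recursively enumerable. This proves the first claim.

Moreover, if $N$ is satisfiable, Lemmas 3 and 4 provide a simple model, whose scenario is algebraically closed. So $N$ is unsatisfiable if and only if all the algebraically closed scenarios refining it are unsatisfiable. These scenarios form a finite list computable from $N$. An enumeration of the second set would thus enumerate the words that are trivial in all finite quotients. ∎

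*Remark 2.* The six relations of the first claim belong to $\mathcal H_8$, $\mathcal Q_8$, $\mathcal C_8$ and $\mathcal H_8^{\mathrm{NTPP}\Rightarrow\mathrm{TPP}}$. The theorem therefore applies to all the subclasses of [2, Proposition 3 and Theorem 1], for these lengths. By Proposition 1, it also covers solids of constant volume. It then extends to the formalism of [3], by leaving the relative sizes unconstrained in $N$. For polyhedral regions, the bound $m\ge2$ in $\mathrm{TRCC}_8^n$ is optimal, since scenarios on one instant are decided in polynomial time [17].

We finish by bounding the number of regions instead of the number of instants.

**Theorem 3.** *For every $d\ge2$, there is an integer $\nu$ with the following property. In every universe of deformable solids in $\mathbb R^d$, the unsatisfiable scenarios of $\mathrm{TRCC}_8^n$ with $\nu$ variables and arbitrary length are not recursively enumerable.*

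*Proof.* Take a triangular presentation of the group $G_0$ of Fact 1, with a letter for the inverse of each generator. Add a new letter $w$, with only the triples $(\epsilon,w,w)$ and $(w,\epsilon,w)$. We use the variables of the resulting fixed diagram, and one more variable $r$.

Let $u=b_1\cdots b_\ell$, $\ell\ge1$, be a word in the letters of $G_0$. We define a network on the instants $0,\dots,4\ell+1$. It contains the network of the diagram and the following constraints.

- Anchors $\pi<\pi'$ satisfy PP at every instant.
- The variable $r$ is EQ to $D_{1,\epsilon}$ at instant $1$, and to $D_{1,w}$ at the last instant.
- For $1\le i\le\ell$, the variable $r$ properly contains $T_{b_i}$, $V_2$, $T_\epsilon$, $V_1$ at the respective instants $4i-2$, $4i-1$, $4i$, $4i+1$.

We show that this network is satisfiable if and only if $u$ is non-trivial in a finite quotient of $G_0$. The theorem then follows by listing the scenarios that refine it, as in Theorem 2.

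Consider a solution, with the notation of Lemma 3. By steadiness, we identify the homology of each anchor at all times, compatibly with the maps $\iota$. Since there are no intermediary relations, $r$ contains $V_1$ throughout $[4i-3,4i-2]$ and $[4i,4i+1]$. Likewise, it contains $V_2$ throughout $[4i-2,4i]$. While $r$ contains $V_k$, the kernel of $H(V_k)\to H_{d-1}(X_r(t))$ does not change, again by steadiness.

Suppose that the kernel in $H(V_1)$ is $vK$ at instant $4i-3$. At instant $4i-2$, the two kernels are related by $\to_{b_i}$. By (4), the kernel in $H(V_2)$ is then $vb_iK'$. At instant $4i$, they are related by $\to_\epsilon$, so the kernel in $H(V_1)$ is $vb_iK$. The initial kernel is $K$ and the final one is $wK$. Hence $uK=wK$, and $u$ moves $K+qH$ in the finite action of Lemma 3.

Conversely, take a finite right action of $G_0$ with $1\cdot u\ne1$, and let $w$ act as $u$. Use the model of Lemma 4, stationary after time $1$, and let $r$ coincide with $D_{1,\epsilon}$ on $[0,1]$. The patterns of that lemma make sense for words as well as letters. For $b=b_i$ and $v=b_1\cdots b_{i-1}$, let the main cavities of $r$ pass linearly through
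$$D_{1,v},\qquad D_{(v,b,vb)},\qquad D_{2,vb},\qquad D_{(vb,\epsilon,vb)},\qquad D_{1,vb}$$
at the instants $4i-3,\dots,4i+1$. In these four steps, they slide within the cavities of $V_1$, $V_2$, $V_2$ and $V_1$, respectively.

For an integer $t\ge1$, let $\pi_t$ be the position named in the constraint on $r$ at instant $t$, taking $D_{1,w}$ at the last instant. Give $r$ the keys of $X_{\pi_t}(1)$ at instant $t$, and interpolate linearly. Adjust its ballast as for rank $d+3$. All the constraints at the instants then hold.

It remains to exclude intermediary relations involving $r$ after time $1$. The regions of the cube are always NTPP to $r$. Let $y$ be a hollow variable. Since $r$ has the largest volume, it is included in $y$ only if they are equal. By the key $y$, the region of $y$ is included in that of $r$ at instant $t$ if and only if $y^1\le\pi_t$. If this fails at one end of a step, it fails on the open step too, so the relation is PO except possibly at the other end. If it holds at both ends, then $y^1$ is the position $V_k$ used for that step, and the relation is TPP throughout. We thus have a solution. ∎

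## 5 Conclusion

We have first shown that, from two instants on, topological temporal sequences are incomplete whenever regions of $\mathbb R^d$ keep their homotopy type. A complete universe in $\mathbb R^d$ must therefore contain evolutions that are not steady.

We have then shown that, for deformable solids in dimension at least $2$, this incompleteness cannot be repaired by any algorithm. It is undecidable whether one scenario can follow another without intermediary relations. For a sufficiently large fixed number of solids, it is also undecidable which sequences of scenarios describe a motion.

Several cases remain open. Our encoding deforms the regions, so it does not settle decidability for rigid bodies. It uses many cavities, so it does not settle the case of regions homeomorphic to a ball. Decidability is also open for finite unions of intervals moved by isotopies of the line.

For spatial planning, the tractable fragments of [2, 3] remain efficient tests of weak satisfiability. For deformable solids, however, any terminating test that accepts all feasible plans also accepts infinitely many infeasible ones.

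## References

1. Bridson, M.R., Wilton, H.: The triviality problem for profinite completions. Inventiones Mathematicae 202 (2015). arXiv:1401.2273
2. Cohen-Solal, Q.: Tractable fragments of temporal sequences of topological information. arXiv:2007.07711 (2020)
3. Cohen-Solal, Q.: Tractable fragments of topological temporal sequences of constant-size moving regions. arXiv:2612.23274 (2026)
4. Cohen-Solal, Q., Bouzid, M., Niveau, A.: Temporal sequences of qualitative information: reasoning about the topology of constant-size moving regions. In: IJCAI (2017)
5. Davis, E.: Continuous shape transformation and metrics on regions. Fundamenta Informaticae 46 (2001)
6. Ferry, S.: Strongly regular mappings with compact ANR fibers are Hurewicz fiberings. Pacific Journal of Mathematics 75, 373–382 (1978)
7. Freksa, C.: Conceptual neighborhood and its role in temporal and spatial reasoning. In: Decision Support Systems and Qualitative Reasoning (1991)
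8. Gabelaia, D., Kontchakov, R., Kurucz, A., Wolter, F., Zakharyaschev, M.: Combining spatial and temporal logics: expressiveness vs. complexity. Journal of Artificial Intelligence Research 23, 167–243 (2005)
9. Galton, A.: Qualitative Spatial Change. Oxford University Press (2000)
10. Gerevini, A., Nebel, B.: Qualitative spatio-temporal reasoning with RCC-8 and Allen's interval calculus: computational complexity. In: ECAI (2002)
11. Hatcher, A.: Algebraic Topology. Cambridge University Press (2002)
12. Kontchakov, R., Nenov, Y., Pratt-Hartmann, I., Zakharyaschev, M.: Topological logics with connectedness over Euclidean spaces. ACM Transactions on Computational Logic 14 (2013)
13. Matoušek, J.: Using the Borsuk–Ulam Theorem. Springer (2003)
14. Mihailova, K.A.: The occurrence problem for direct products of groups. Doklady Akademii Nauk SSSR 119 (1958)
15. Ragni, M., Wölfl, S.: Temporalizing spatial calculi: on generalized neighborhood graphs. In: KI (2005)
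16. Randell, D.A., Cui, Z., Cohn, A.G.: A spatial logic based on regions and connection. In: KR (1992)
17. Renz, J.: A canonical model of the region connection calculus. Journal of Applied Non-Classical Logics 12 (2002)
18. Say, A.C.C., Akın, H.L.: Sound and complete qualitative simulation is impossible. Artificial Intelligence 149 (2003)
19. Slobodskoi, A.M.: Undecidability of the universal theory of finite groups. Algebra i Logika 20 (1981)
20. Westphal, M., Hué, J., Wölfl, S., Nebel, B.: Transition constraints: a study on the computational complexity of qualitative change. In: IJCAI (2013)
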